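\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dP}{d_{\mathrm P}}
\newcommand{\lN}{\mathfrak l}
\newcommand{\eps}{\varepsilon}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bS}{\mathbf S}
\newcommand{\bz}{\boldsymbol\zeta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Up to a Rotation, Hidden States Concentrate Almost as Fast\\ as Outputs in Trained Deep ResNets}
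\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ResNets of depth $L$, width $M$ and embedding dimension $D=\mathcal O(M)$, trained for a fixed number of gradient steps from Gaussian residual weights in the Maximal Local Update (MLU) parameterisation. Their hidden states fluctuate on the scale $\sqrt{D/(LM)}$, which exceeds that of their outputs by a factor $\sqrt D$. We show that almost all of this fluctuation is a rotation. Take two runs with the same initial embeddings and independent residual weights. A single rotation, common to all layers, samples and steps, brings their hidden states within root mean square distance $(LM)^{-1/2}$, up to logarithmic factors. A logarithm is necessary. When $M/D$ is at least polylogarithmic, the squared distance after alignment is asymptotic to $\mathfrak s^2\log(L\wedge D)/(2\pi LM)$, where $\mathfrak s$ is the nuclear norm of the limiting activations, integrated over depth. The matching lower bound holds for all $D=\mathcal O(M)$. Modulo rotations, the slow term is a deterministic bias: once an explicit Wiener-type spiral is attached to the mean ODE, the hidden states approach it at the rate known for the outputs, up to logarithmic factors.
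\end{abstract}

\noindent\textbf{Keywords:} Deep Residual Networks, Scaling Limits, Representation Alignment, Procrustes Distance, Wiener Spiral

\section{Introduction}
Networks trained from different random seeds are often observed to have similar internal representations once these have been aligned by a rotation \cite{GMRM}. Quantitative scaling limits should be able to say how similar. For deep ResNets, they have so far revealed a gap: the initialisation leaves a much larger trace in the hidden states than in the predictions. In this paper, we determine how much of the gap survives alignment.

Our networks map an input $x$, at training step $k$, to
\[
h_{0,k}=W_{\mathrm{in},k}x,\qquad h_{l,k}=h_{l-1,k}+\frac1{LM}\sum_{m=1}^M\phi^{lm}_k\rho\big(\langle\psi_k^{lm},h_{l-1,k}\rangle\big),\qquad y_k=W_{\mathrm{out},k}^\top h_{L,k},
\]
where $\phi_0^{lm},\psi_0^{lm}$ are standard Gaussian vectors in $\R^D$ and the hidden states have Euclidean norm of order one. As the network grows, its training dynamics converge to those of a mean ODE, with hidden states $H_{t,k}$, $t\in[0,1]$. The known error bounds are
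\begin{equation}\label{eq:known}
\frac1L+\sqrt{\frac D{LM}}\quad\text{for hidden states \cite{Chizat},}\qquad\quad
\frac1L+\frac1{\sqrt{LM}}+\frac D{LM}\quad\text{for outputs \cite{GR}.}
\end{equation}

Gibson and Reisinger \cite{GR} compare outputs in a pseudometric that ignores meaningless changes, such as adding a constant to all logits, but they compare hidden states in norm. Hidden states have meaningless changes too. Applying one matrix $U\in O(D)$ to all initial weights and embeddings rotates every hidden state at every step, and changes no output. We therefore ask \emph{whether hidden states are still slower than outputs when this symmetry is factored out}. Let $\bh$ and $\bh'$ be the hidden states of two runs with the same initial embeddings and independent residual weights, and let
\begin{equation}\label{eq:intro-dP}
\dP(\bh,\bh')^2=\min_{U\in O(D)}\frac1L\sum_{l=0}^L\sum_{(i,k)}\big|h_{l,k}(x_i)-Uh'_{l,k}(x_i)\big|^2,
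\end{equation}
where $(i,k)$ ranges over any fixed set of samples and steps.

\begin{theorem}[Main Result, Informal]
If $D=\mathcal O(M)$ and the network is deep, then $\dP(\bh,\bh')$ is at most $(LM)^{-1/2}$, up to logarithmic factors. If also $D$ is large and $M/D$ exceeds a power of $\log(LM)$, then
\[
\dP(\bh,\bh')^2\sim\frac{\log(L\wedge D)}{2\pi LM}\Big(\int_0^1\tr\Sigma_t^{1/2}\,dt\Big)^2,
\]
where $\Sigma_t$ is the second moment matrix of the activations of the trained mean ODE at depth $t$.
\end{theorem}

The precise statements are Theorems~\ref{thm:shape} and~\ref{thm:sharp}. The mean ODE stays in a subspace of bounded dimension. In the other directions, the hidden state is to first order a random walk in depth, of size $\sqrt{D/(LM)}$. A random walk in high dimension has a random orientation but an almost deterministic shape.

Two things prevent this picture from being a proof. First, the nonlinear correction to the walk has size $D/(LM)$. For the shape $D\asymp M\asymp L^2$ advocated in \cite{CCM1,GR}, this is $L^{-1}$, whereas we aim at $L^{-3/2}$. Second, concentration of the Gram matrix in norm is not enough, because $\dP$ is only H\"older continuous in the Gram matrix, and ours has many small eigenvalues.

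\subsection{Literature Review}
The hidden-state rate in \eqref{eq:known} is due to Chizat \cite{Chizat}. Chaintron, Chizat and Maass treated the joint limit in $L,M,D$ and conjectured the faster output rate \cite{CCM1}. In \cite{CCM2}, they removed the clipping and the condition $D\lesssim M$, and showed that the Gaussian mean ODE stays in the span of the embeddings, a fact that we use. The output rate at fixed $D$ was proved in \cite{GR}, for more general initialisations than ours and with control of the output dimension. Feng and Lu \cite{FL} proved a central limit theorem in depth, with the dimensions of each block fixed. For our question, the best bound that these works give is the first one in \eqref{eq:known}.

The Procrustes distance is a standard tool for comparing representations \cite{WKKL}. The closest rate that we know is that of Guth, M\'enard, Rochette and Mallat \cite[Theorem~1]{GMRM}. It concerns $D$ independent random features and, for a spectrum decaying like $j^{-2}$, bounds the squared alignment error by $D^{-1/6}$. Our spiral has this spectrum, its coordinates are coupled by training, and its relative squared error turns out to be of order $\log(L\wedge D)/D$. Kabluchko and Marynych \cite{KM} proved that high-dimensional random walks converge, as metric spaces, to the Wiener spiral. The logarithm and the constant $1/(2\pi)$ also occur in planar bipartite matching \cite{AST}, and they come from the same lattice sum.

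\subsection{The Joint Limit and the Parameter Budget}
With $P\asymp LMD$ parameters and random embeddings, the two rates in \eqref{eq:known} acquire a term $D^{-1/2}$. They then optimise to $P^{-1/6}$ and $P^{-1/5}$, at different shapes \cite{CCM1,GR}. Corollary~\ref{cor:joint} traces this difference to one deterministic term. If the spiral is included in the limiting description, the hidden states also attain $P^{-1/5}$ in $\dP$, up to logarithmic factors, at the shape $D\asymp M\asymp L^2$ that is optimal for the outputs.

\subsection{Our Contributions}
\begin{itemize}
\item \emph{Concentration.} Modulo one rotation, the hidden states concentrate at the scale $(LM)^{-1/2}$, up to logarithms, with no term $1/L$ or $D/(LM)$. We assume neither convexity, nor clipping, nor non-degeneracy of any Gram matrix.
\item \emph{Exact asymptotics.} We identify the logarithm and the constant. The constant involves only the activations, although the fluctuations are coupled to the backward passes.
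\item \emph{The limiting shape.} We identify the deterministic shape to within the output rate, and show that no rotation brings the network faster to the mean ODE alone.
\end{itemize}

\section{ResNets Modulo Rotations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $s_1\ge s_2\ge\dots$ for singular values, and $\Var X:=\E|X-\E X|^2$. Set
\[
N:=LM,\qquad \lN:=\log N,\qquad \eps:=\sqrt{D/N}.
\]
Our vectors in $\R^D$ are those of \cite{GR} divided by $\sqrt D$, so $|\cdot|$ is their RMS norm. The standard inequalities (T1)--(T4) are stated in Appendix~\ref{app:tools}.

\subsection{Model Set-Up}
Fix inputs $x_1,\dots,x_n$, losses $\ell_i:\R^{d_{\mathrm{out}}}\to\R$ and a horizon $K$. At step $k\le K$, the two passes are
\begin{align*}
h^i_{0,k}&=W_{\mathrm{in},k}x_i,& h^i_{l,k}&=h^i_{l-1,k}+\frac1N\sum_m\phi_k^{lm}\rho(P_k^{lm,i}),& P_k^{lm,i}&=\langle\psi_k^{lm},h^i_{l-1,k}\rangle,\\
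a^i_{L,k}&=W_{\mathrm{out},k}\,g^i_k,& a^i_{l-1,k}&=a^i_{l,k}+\frac1N\sum_m\psi_k^{lm}\rho'(P_k^{lm,i})Q_k^{lm,i},& Q_k^{lm,i}&=\langle\phi_k^{lm},a^i_{l,k}\rangle,
\end{align*}
where $g^i_k=\nabla\ell_i(W_{\mathrm{out},k}^\top h^i_{L,k})$. The updates are those of \cite{GR}, summed over the samples:
\begin{align*}
\phi^{lm}_{k+1}&=\phi^{lm}_k-\eta\sum_i a^i_{l,k}\,\rho(P_k^{lm,i}),&
\psi^{lm}_{k+1}&=\psi^{lm}_k-\eta\sum_i h^i_{l-1,k}\,\rho'(P_k^{lm,i})\,\mathrm{cl}(Q_k^{lm,i}),\\
W_{\mathrm{in},k+1}&=W_{\mathrm{in},k}-\eta_{\mathrm{in}}\sum_i a^i_{0,k}x_i^\top,&
W_{\mathrm{out},k+1}&=W_{\mathrm{out},k}-\eta_{\mathrm{out}}\sum_i h^i_{L,k}(g^i_k)^\top .
\end{align*}

\begin{assumption}\label{assm}
The matrices $\theta^{lm}:=(\phi_0^{lm},\psi_0^{lm})\in\R^{D\times2}$ have i.i.d.\ standard Gaussian entries. The functions $\rho\in C^3$ and $\mathrm{cl}\in C^2$ have bounded derivatives $\rho',\rho'',\rho''',\mathrm{cl}',\mathrm{cl}''$. Each $\ell_i$ has a locally Lipschitz Hessian. The matrix
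\[
W:=(W_{\mathrm{in},0}x_1,\dots,W_{\mathrm{in},0}x_n,W_{\mathrm{out},0})\in\R^{D\times d},\qquad d:=n+d_{\mathrm{out}},
\]
is deterministic, with $|W|\le c_0$.
\end{assumption}
The choice $\mathrm{cl}=\mathrm{id}$ is allowed. Constants $c,C$ may depend on $c_0,K,d,\rho,\mathrm{cl}$, the data, the losses and the learning rates, but not on $L,M,D$.

\paragraph{Channels and histories.} A \emph{channel} is one forward or backward pass, for one sample at one step. We number the $p=2n(K+1)$ channels by step and, within a step, put the forward passes first. A \emph{history} is a matrix $z\in\R^{D\times p}$. We write $z^c$ for its $c$-th column and $z^{<c}$ for the earlier ones. The history $z_l$ of layer $l$ has columns $h^i_{l-1,k}$ and $a^i_{l,k}$, and $z_\star$ collects the end values $h^i_{L,k}$ and $a^i_{0,k}$.

Train a neuron with initial parameters $\theta$ along a history $z$, and let $f(\theta,z)\in\R^{D\times p}$ have columns $\phi_k\rho(P^i_k)$ and $\psi_k\rho'(P^i_k)Q^i_k$. Let $\mathcal B(z_\star)$ collect the starting values $h^i_{0,k}$ and $a^i_{L,k}$, as functions of the end values. The whole of training is then the system
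\begin{equation}\label{eq:system}
z_l=\mathcal B(z_\star)+\frac1L\sum_{r=1}^LR_r(z_r)\,\sE_{l,r},\qquad R_r(z):=\frac1M\sum_{m=1}^Mf(\theta^{rm},z),\qquad l\in\{1,\dots,L,\star\}.
\end{equation}
Here $\sE_{\star,r}=I_p$, and otherwise $\sE_{l,r}$ is diagonal, with entry $\mathbf 1_{r<l}$ in forward channels and $\mathbf 1_{r>l}$ in backward channels.

As observed in \cite{CCM1,GR}, the features of a neuron depend only on $u=\theta^\top z$ and $\Gamma=z^\top z$. Indeed, writing $h^i_k,a^i_k$ for the columns of $z$,
\[
P^i_k=\langle\psi_0,h^i_k\rangle-\eta\!\sum_{k'<k,\,j}\!\langle h^j_{k'},h^i_k\rangle\rho'(P^j_{k'})\mathrm{cl}(Q^j_{k'}),\qquad
Q^i_k=\langle\phi_0,a^i_k\rangle-\eta\!\sum_{k'<k,\,j}\!\langle a^j_{k'},a^i_k\rangle\rho(P^j_{k'}).
\]
Expanding the updates and inducting over the channels gives two structural facts.
\begin{itemize}
\item[(S1)] $f(\theta,z)=\theta F(u,\Gamma)+z\tilde F(u,\Gamma)$, with $F,\tilde F\in C^2$ independent of $D$, and $\tilde F$ strictly upper triangular. For bounded $\Gamma$, these functions and their first two derivatives grow polynomially in $u$. Their $c$-th columns involve only $z^{\le c}$ and are bounded, with their first derivatives, by $C(1+|u^{<c}|)^C(1+|u^c|)$.
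\item[(S2)] $\mathcal B(z)=W\beta_0(z)+z\beta(z)$, where $\beta_0,\beta$ depend only on inner products between columns of $W$ and $z$, the matrix $\beta$ is strictly upper triangular, and $\mathcal B^c$ involves only $z^{<c}$. On bounded sets, $\beta$, $\mathcal B$ and $\mathcal B'$ are bounded and Lipschitz in $(W,z)$, uniformly in $D$.
\end{itemize}

Fix a non-empty set $\mathcal O$ of forward channels to be observed, and let $q:=(L+1)|\mathcal O|$. For a family $(v_l)_{l\in\{1,\dots,L,\star\}}$ of matrices with $p$ columns, the bold letter $\mathbf v$ denotes the matrix with the $q$ columns $L^{-1/2}v_l^c$, $c\in\mathcal O$. For the network itself we write $\bh$. Its columns are the rescaled hidden states at the layers $0,\dots,L$.

\subsection{Hidden-State Geometry}
For matrices $X,Y$ with the same number of columns, the \emph{Procrustes distance} $\dP(X,Y)$ is the infimum of $|\tilde X-\tilde Y|$ over matrices of a common size with $\tilde X^\top\tilde X=X^\top X$ and $\tilde Y^\top\tilde Y=Y^\top Y$. It is a pseudometric, equal to the Bures distance between the Gram matrices \cite{BJL}. When both matrices have $D$ rows it equals $\min_{U\in O(D)}|X-UY|$, as in \eqref{eq:intro-dP}.

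Write $X\oplus Y$ for $X$ stacked on $Y$. The definition and (T4) give, for $\|\sP\|\le1$,
\begin{equation}\label{eq:dP-rules}
\begin{gathered}
\dP(X\oplus X',Y\oplus Y')\le\dP(X,Y)+\dP(X',Y'),\qquad \dP(X\sP,Y\sP)\le\dP(X,Y),\\
\textstyle\sum_j(s_j(X)-s_j(Y))^2\le\dP(X,Y)^2.
\end{gathered}
\end{equation}
Viewing the columns of random matrices as vectors in $L^2$ gives
\begin{equation}\label{eq:dP-L2}
\dP\big((\E X^\top X)^{1/2},(\E Y^\top Y)^{1/2}\big)^2\le\E|X-Y|^2 .
\end{equation}
The infinitesimal form of $\dP$ at a Gram matrix $G$, in a symmetric direction $\Delta$, is
\begin{equation}\label{eq:tangent}
\|\Delta\|_G^2:=\sup_{\Psi=\Psi^\top}\big\{\tr(\Psi\Delta)-\tr(\Psi G\Psi)\big\}=\sum_{j,k}\frac{\Delta_{jk}^2}{2(\lambda_j+\lambda_k)} .
\end{equation}
The sum is written in an eigenbasis of $G$, with eigenvalues $\lambda_j$ and $0/0=0$. This quantity decreases as $G$ increases, and $\|\Delta\|_{tG}^2=\|\Delta\|_G^2/t$. The following standard comparison is proved in Appendix~\ref{app:tools}.

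\begin{lemma}\label{lem:bures}
Let $G_t=(1-t)X^\top X+tY^\top Y$ and $\Delta=G_1-G_0$. Then
\[
\|\Delta\|_{G_{1/2}}\le\dP(X,Y)\le\int_0^1\|\Delta\|_{G_t}\,dt\le2\|\Delta\|_{G_0}.
\]
\end{lemma}

\subsection{Limiting Models}
By (S1) and Gaussian integration by parts,
\begin{equation}\label{eq:fbar}
\bar f(z):=\E f(\theta,z)=zJ(z),\qquad J(z)_{c'c}:=\E\Big[\tilde F_{c'c}+\sum_{b=1}^2\frac{\partial F_{bc}}{\partial u_{bc'}}\Big].
\end{equation}
The matrix $J(z)$ is upper triangular, depends only on $z^\top z$, and is bounded and Lipschitz in $z$ on bounded sets.

Let $(Z_l)$ solve \eqref{eq:system} with $\bar f$ in place of every $R_r$. Replacing the sum by an integral as well gives the \emph{mean ODE}, with history $\mathcal Z_t$ and hidden states $H^i_{t,k}$. Let $\mathbf H$ have the columns $L^{-1/2}H^i_{l/L,k}$, for $0\le l\le L$ and $(i,k)\in\mathcal O$. For a neuron trained along $\mathcal Z_t$, define
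\begin{equation}\label{eq:s}
\Sigma_t:=\Big(\E\big[\rho(P^i_k)\rho(P^{i'}_{k'})\big]\Big)_{(i,k),(i',k')\in\mathcal O},\qquad \mathfrak s:=\int_0^1\tr\Sigma_t^{1/2}\,dt .
\end{equation}

\paragraph{The spiral.} Let $\hat F_r:=F(\theta^\top Z_r,Z_r^\top Z_r)$. Let $\gamma_1,\dots,\gamma_L\in\R^{1\times p}$ be centred and uncorrelated, with covariances $\bar\Sigma_r:=\E[\hat F_r^\top\hat F_r]$. Solve the linear system for row vectors
\begin{equation}\label{eq:row}
v_l=v_\star\beta(Z_\star)+\frac1L\sum_rv_rJ(Z_r)\,\sE_{l,r}+\frac1{\sqrt L}\sum_r\gamma_r\,\sE_{l,r},
\qquad\text{and set}\qquad \bS:=\big(\E\,\mathbf v^\top\mathbf v\big)^{1/2}.
\end{equation}
This deterministic $q\times q$ matrix depends on $L$ and $W^\top W$, but not on $M$ or $D$. For one sample at step $0$, its columns form a discrete Wiener spiral, a curve with orthogonal increments of equal length.

\subsection{Statement of the Main Theorems}
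For a sufficiently large constant $C_0$, we impose the shape constraints
\begin{equation}\label{eq:shape}
D\le c_0M,\qquad D\,\lN^{C_0}\le LM,\qquad LM\ge C_0 .
\end{equation}
For large networks these are weaker than the constraints of \cite{GR}, which imply $D\lesssim(LM)^{3/4}$.

\begin{theorem}[Deterministic shape]\label{thm:shape}
Suppose Assumption~\ref{assm} and \eqref{eq:shape} hold. There is a deterministic matrix $\bar\bh$ such that, with probability at least $1-(LM)^{-1}$,
\[
\dP(\bh,\bar\bh)\le\frac{\lN^C}{\sqrt{LM}},\qquad
\dP\Big(\bh,\ \mathbf H\oplus\sqrt{\tfrac D{LM}}\,\bS\Big)\le\frac CL+\lN^C\Big(\frac1{\sqrt{LM}}+\frac D{LM}\Big).
\]
\end{theorem}

\begin{theorem}[Main Theorem]\label{thm:sharp}
Consider a sequence of networks satisfying Assumption~\ref{assm}, with $D\le c_0M$, $LM\to\infty$ and $\log(L\wedge D)/\log\log(LM)\to\infty$. Suppose that $W^\top W$ converges, and compute $\mathfrak s$ at its limit. Let $\bh'$ be an independent copy of $\bh$.
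\begin{enumerate}
\item We have
\[
\frac{LM}{\log(L\wedge D)}\,\dP(\bh,\bh')^2\ge\frac{\mathfrak s^2}{2\pi}-o_\PP(1).
\]
\item If moreover $D\,\lN^{C_0}\le M$, the left-hand side converges in probability to $\mathfrak s^2/(2\pi)$.
\item If $\mathfrak s>0$, then $|\bh-\bh'|$ and $\dP(\bh,\mathbf H)$ are both at least $c\sqrt{D/(LM)}$, for some $c>0$, with probability tending to one.
\end{enumerate}
\end{theorem}
Part 3 shows that both the rotation and the spiral are needed in Theorem~\ref{thm:shape}.

\begin{corollary}[Random embeddings]\label{cor:joint}
Let the rows of $W$ be i.i.d.\ $\mathcal N(0,\Gamma_0/D)$ for a fixed $\Gamma_0$, independently of the residual weights. Let $\mathbf H_0,\bS_0$ be computed with $W=\Gamma_0^{1/2}$. If $D\to\infty$ under \eqref{eq:shape}, then
\[
\dP\Big(\bh,\ \mathbf H_0\oplus\sqrt{\tfrac D{LM}}\,\bS_0\Big)=\mathcal O_\PP\Big(\frac1L+\frac1{\sqrt D}+\lN^C\frac D{LM}\Big).
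\]
\end{corollary}

\begin{remark}[Positivity of $\mathfrak s$]
Suppose $\mathrm{cl}$ is bounded, $\rho\not\equiv0$, and $H^i_{0,k}\ne0$ for some observed $(i,k)$. At depth $0$, the feature $P^i_k$ is then a bounded continuous perturbation of a non-zero linear function of $\theta$, so its law has full support. Hence $\Sigma_0\neq0$, and $\mathfrak s>0$ by continuity.
\end{remark}

\subsection{Sketch Proof}
\paragraph{Linearisation.} We write the network as its infinite-width version, plus the linear response to the Monte Carlo error, plus a remainder. The remainder is too large to discard. However, its \emph{gradient} in the initial weights is smaller than that of the network by a factor $\eps$.

\paragraph{Concentration of the shape.} By \eqref{eq:tangent}, we must bound the variance of each Gram entry relative to the eigenvalues of the mean Gram matrix. We project the hidden states onto linear functions of the weights. By orthogonality, the mean Gram matrix dominates that of this projection, which removes the need for a lower bound on the eigenvalues. The Poincar\'e inequality then lets us replace the rest by a constant matrix, at a squared cost of about $L\eps^2/N=(D/M)/N$.

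\paragraph{The logarithm.} It remains to align two Gaussian matrices whose row covariance has eigenvalues close to $(\mathfrak s/\pi j)^2$. Then \eqref{eq:tangent} produces the sum $\sum_{j,k}(j^2+k^2)^{-1}$, cut off at $L\wedge D$.

\paragraph{Proof Layout.} Sections~\ref{sec:lin}, \ref{sec:model} and~\ref{sec:spiral} carry out these three steps, and Section~\ref{sec:main} combines them.

\section{Linearising the Training Dynamics}\label{sec:lin}
From now on, Assumption~\ref{assm} and \eqref{eq:shape} are in force. An event is \emph{overwhelming} if it fails with probability at most $e^{-c\lN^3}$. We write $X\prec Y$ if $|X|\le\lN^CY$ on an overwhelming event. This relation is preserved by maxima over $N^C$ indices. The constant $C_0$ is chosen last, larger than the finitely many exponents that appear.

\subsection{Deterministic Estimates}
Define
\[
o_l:=1+\frac{\|(\theta^{l1},\dots,\theta^{lM})\|}{\sqrt M},\qquad \bar o^2:=\frac1L\sum_lo_l^2,\qquad U_l(z):=1+\max_m|(\theta^{lm})^\top z|.
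\]
By (T2) and $D\le c_0M$, we have $o_l\prec1$, $\E\bar o\le C$ and $|\theta^{lm}|\prec\sqrt D$. Since $\bar o$ is $N^{-1/2}$-Lipschitz in the weights, (T1) shows that $\{\bar o<C_1\}$ is overwhelming for some constant $C_1$.

Let $\dot R_l(z)$ be the derivative of $R_l(z)$ in a direction $(\dot\theta,\dot z)$ of the weights and the history. Write $t_l^2:=M^{-1}\sum_m|\dot\theta^{lm}|^2$.

\begin{lemma}[One layer]\label{lem:layer}
Let $|z|,|z'|\le B$ and $U:=U_l(z)\vee U_l(z')$. With constants depending on $B$,
\begin{align}
|R^c_l(z)|&\le Co_l^2(1+|z^c|),\qquad\|\partial_{z^c}R^c_l(z)\|\le Co_l^2,\label{eq:La}\\
\|\partial_{z^{<c}}R^c_l(z)\|&\le Co_l^2\,U_l(z^{<c})^C\,U_l(z^c),\label{eq:Lb}\\
|\dot R_l(z)|&\le Co_l^2U^C(t_l+|\dot z|),\label{eq:Lc}\\
|\dot R_l(z)-\dot R_l(z')|&\le Co_l^2U^C(t_l+|\dot z|)\big(|z-z'|+\max_m|(\theta^{lm})^\top(z-z')|\big).\label{eq:Ld}
\end{align}
These bounds persist if a neuron is omitted from $R_l$. The bounds \eqref{eq:La} only require $|z^{<c}|\le B$, and they hold for $\bar f$ with $o_l$ replaced by a constant.
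\end{lemma}
\begin{proof}
Write $\|\cdot\|_{\mathrm{rms}}$ for the root mean square over $m$. Since $\rho$ and $\mathrm{cl}$ grow at most linearly and $\rho'$ is bounded, induction over the updates gives $\|\langle\phi_k,y\rangle\|_{\mathrm{rms}}+\|\langle\psi_k,y\rangle\|_{\mathrm{rms}}\le Co_l|y|$ for all $y\in\R^D$. By duality, $|M^{-1}\sum_m\phi_k^{lm}w_m|\le Co_l\|w\|_{\mathrm{rms}}$, and likewise for $\psi_k$. This gives \eqref{eq:La}, because $\partial_{z^c}R^c_l$ is $M^{-1}\sum_m\phi_k\rho'(P)\psi_k^\top$ or its transpose. The same argument applies with the average over $m$ replaced by an expectation.

By (S1),
\begin{equation}\label{eq:Rdot}
\dot R_l=\frac1M\sum_m\Big(\dot\theta F+\theta\,\nabla F\cdot(\dot u,\dot\Gamma)+\dot z\tilde F+z\,\nabla\tilde F\cdot(\dot u,\dot\Gamma)\Big),
\end{equation}
where $\dot u=\dot\theta^\top z+\theta^\top\dot z$ and $\dot\Gamma=\dot z^\top z+z^\top\dot z$. We have $\|\dot u\|_{\mathrm{rms}}+|\dot\Gamma|\le C(t_l+o_l|\dot z|)$. The duality bound and the growth bounds in (S1) give \eqref{eq:Lb} and \eqref{eq:Lc}.

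Let $\delta$ be the last factor in \eqref{eq:Ld}. Replacing $z$ by $z'$ changes each of $z,F,\tilde F,\nabla F,\nabla\tilde F$ by at most $CU^C\delta$, uniformly in $m$. It changes $(\dot u,\dot\Gamma)$ by at most $C\delta(t_l+|\dot z|)$ in root mean square. This gives \eqref{eq:Ld}.
\end{proof}

\paragraph{The Gr\"onwall argument.} The discrete Gr\"onwall inequality, run upwards or downwards in depth, shows that
\begin{equation}\label{eq:gronwall}
|v^c_l|\le\delta+\frac CL\sum_ro_r^2\,|v^c_r|\,(\sE_{l,r})_{cc}\ \text{ for all }l\qquad\Longrightarrow\qquad\max_l|v_l^c|\le e^{C\bar o^2}\delta .
\end{equation}
We apply this to one channel after another, placing the contribution of the earlier channels in $\delta$. Only the coefficients in \eqref{eq:La} are exponentiated. Those in \eqref{eq:Lb} enter polynomially.

\begin{lemma}[A priori bounds]\label{lem:apriori}
On $\{\bar o\le C_1+1\}$ we have $\max_l|z_l|\le C$, also for the network with any one neuron omitted. The histories $Z_l$ and $\mathcal Z_t$ are well defined, bounded and Lipschitz in $W$, and their columns lie in the column span $V$ of $W$. Moreover $\max_l|Z_l-\mathcal Z_{l/L}|+|\mathbf Z-\mathbf H|\le C/L$.
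\end{lemma}
\begin{proof}
If the channels before $c$ are bounded, then so is $\mathcal B^c$, and \eqref{eq:La} and \eqref{eq:gronwall} bound channel $c$. This applies to all the systems in the statement. It also solves the mean ODE, since $\bar f^c$ is globally Lipschitz in $z^c$. By (S2) and \eqref{eq:fbar}, both limiting systems can be solved within $V$.

For bounded $z$ and unit $v,v'\in\R^{D\times p}$, (S1) gives
\begin{equation}\label{eq:neuron}
|\langle v',f(\theta,z)\rangle|+|\langle v',\partial_zf(\theta,z)[v]\rangle|\le C(1+|\theta^\top z|)^C(1+|\theta^\top v|)(1+|\theta^\top v'|).
\end{equation}
Hence $\bar f$ and $\bar f'$ are bounded on bounded sets, uniformly in $D$. It follows that $\mathcal Z_t$ is Lipschitz in $t$, and that its grid values solve the system for $Z$ up to an error $C/L$. The Gr\"onwall argument gives the remaining claims.
\end{proof}

\subsection{Monte Carlo Error}
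Define
\[
\mu_l:=\frac1L\sum_r(R_r-\bar f)(Z_r)\,\sE_{l,r},\qquad \mathcal D_r:=\frac1L(R_r'-\bar f')(Z_r),\qquad
[v]:=\max_r|v_r|+\max_{r\ne r'}\frac{|v_r-v_{r'}|}{\sqrt{|r-r'|/L}},
\]
where a prime on a map denotes its derivative in $z$, and $1\le r,r'\le L$.

\begin{lemma}\label{lem:MC}
Simultaneously for all intervals $I$ of layers and all paths $v$, which may depend on the weights,
\[
\Big|\frac1L\sum_{r\in I}(R_r-\bar f)(Z_r)\Big|+\Big\|\sum_{r\in I}\mathcal D_r\Big\|\prec\eps\sqrt{\frac{|I|}L},\qquad\qquad\Big|\sum_{r\in I}\mathcal D_r[v_r]\Big|\prec\eps\,[v].
\]
\end{lemma}
\begin{proof}
Multiply the term of each neuron by the indicator of $|(\theta^{rm})^\top Z_r|\le\lN^2$. On an overwhelming event no term changes. By \eqref{eq:neuron} and the Cauchy--Schwarz inequality, the means change by at most $1/N$. Tested against fixed unit $v,v'$, the $M|I|$ terms are now independent, with sub-exponential norm at most $\lN^C$. Apply (T3) with $x=CD+\lN^3$, and take a union bound over $\frac14$-nets of the unit sphere of $\R^{D\times p}$. Since $D\le c_0M|I|$, the centred sums over the neurons are $\prec\sqrt{M|I|D}$. Dividing by $N$ gives the first claim.

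The second follows by the dyadic argument familiar from Young integration \cite{Young}. Let $\mathcal A_I:=\sum_{r\in I}\mathcal D_r[v_{\min I}]$, so that $|\mathcal A_I|\prec\eps[v]$. If $I$ is split into consecutive halves $I',I''$, then
\[
|\mathcal A_{I'}+\mathcal A_{I''}-\mathcal A_I|=\Big|\sum_{r\in I''}\mathcal D_r[v_{\min I''}-v_{\min I}]\Big|\prec\eps[v]\,\frac{|I|}L .
\]
Thus halving all the intervals of a partition costs $\prec\eps[v]$. After $\lceil\log_2L\rceil$ rounds, only singletons remain.
\end{proof}

\subsection{Leave-One-Neuron-Out}
Let $e_l:=z_l-Z_l$. To use \eqref{eq:Ld}, we must show that $e_l$ is not aligned with any single neuron. We use a cavity argument, removing a neuron where \cite{GR} remove a layer.

\begin{lemma}\label{lem:LOO}
We have $\max_lU_l(z_l)\prec1$ and $\max_l|e_l|+\max_{l,m}|(\theta^{lm})^\top e_l|\prec\eps$.
\end{lemma}
\begin{proof}
For a neuron $\nu=(l,m)$, let $z^{(\nu)}$ solve \eqref{eq:system} without that neuron. It is independent of $\theta^\nu$, so Gaussian tails and Lemma~\ref{lem:apriori} give
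\begin{equation}\label{eq:cavity}
|(\theta^\nu)^\top z_l^{(\nu)}|\prec1,\qquad|(\theta^\nu)^\top(z_l^{(\nu)}-Z_l)|\prec|z_l^{(\nu)}-Z_l| .
\end{equation}
Let $U^{(c)}:=\max_lU_l(z_l^c)$ and $\delta^{(c)}:=\max_{\nu,r}|z_r^c-z_r^{(\nu),c}|$, where $r$ may equal $\star$. We prove by induction on $c$ that $U^{(c)}\prec1$ and $\delta^{(c)}\prec\sqrt D/N$.

The history $z$ solves the system without $\nu$, with an additional forcing whose $c$-th column is at most
\[
N^{-1}|f^c(\theta^\nu,z_l)|\prec U^{(c)}\sqrt D/N,
\]
by (S1) and the inductive hypothesis. To compare the $c$-th columns of the residuals at $z_r$ and $z_r^{(\nu)}$, first move the columns before $c$ along a segment, keeping $z_r^c$ fixed. On this segment $U_r(z^{<c})\prec1+\sqrt D\cdot\sqrt D/N\prec1$. So \eqref{eq:Lb} bounds the change by $\prec U^{(c)}\sqrt D/N$. Then move column $c$, using \eqref{eq:La}. By (S2) and \eqref{eq:gronwall},
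\[
\delta^{(c)}\prec\frac{\sqrt D}N\,U^{(c)},\qquad\text{and so, by \eqref{eq:cavity},}\qquad U^{(c)}\prec1+\sqrt D\,\delta^{(c)}\prec1+\frac DN\,U^{(c)} .
\]
The last term is absorbed using \eqref{eq:shape}, which closes the induction.

Next, $Z$ solves \eqref{eq:system} with the forcing $-\mu$, and $U_l(Z_l)\prec1$. The Gr\"onwall argument and Lemma~\ref{lem:MC} give $\max_l|e_l|\prec\max_l|\mu_l|\prec\eps$. Finally, \eqref{eq:cavity} gives $|(\theta^\nu)^\top e_l|\prec\eps+\sqrt D\cdot\sqrt D/N\prec\eps$.
\end{proof}

\subsection{The Remainder}
Define the deterministic linear operator
\[
(\mathcal Lv)_l:=\mathcal B'(Z_\star)[v_\star]+\frac1L\sum_r\bar f'(Z_r)[v_r]\,\sE_{l,r}.
\]
By the Gr\"onwall argument,
\begin{equation}\label{eq:stable}
\max_l|v_l|\le C\max_l|(v-\mathcal Lv)_l| .
\end{equation}
The \emph{linear response} is $\zeta:=(I-\mathcal L)^{-1}\mu$. Below, $\nabla$ is the derivative in all the initial residual weights.

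\begin{proposition}[Linearisation]\label{prop:lin}
We have
\[
\max_l\|\nabla z_l\|\prec\frac1{\sqrt N},\qquad\max_l|e_l-\zeta_l|\prec\eps^2,\qquad\max_l\|\nabla(e_l-\zeta_l)\|\prec\frac\eps{\sqrt N}.
\]
\end{proposition}
\begin{proof}
\emph{The values.} Subtracting the systems for $z$ and $Z$ gives
\begin{align*}
(e-\mathcal Le-\mu)_l={}&\mathcal B(z_\star)-\mathcal B(Z_\star)-\mathcal B'(Z_\star)[e_\star]\\
&+\frac1L\sum_r\big(R_r(z_r)-R_r(Z_r)-R_r'(Z_r)[e_r]\big)\sE_{l,r}+\sum_r\mathcal D_r[e_r]\,\sE_{l,r}.
\end{align*}
The two Taylor remainders are $\prec\eps^2$, by (S2), \eqref{eq:Ld} and Lemma~\ref{lem:LOO}. Up to sign, each column of $e_l-e_{l'}$ is a column of $L^{-1}\sum_{r\in I}(R_r(z_r)-\bar f(Z_r))$, for an interval $I$ of length $|l-l'|$. Hence $[e]\prec\eps$, by \eqref{eq:Lc} and Lemmas~\ref{lem:MC} and~\ref{lem:LOO}. Each column of the last sum is a sum over an interval, so it is $\prec\eps^2$ by Lemma~\ref{lem:MC}. Now apply \eqref{eq:stable} to $e-\zeta$.

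\emph{The derivatives.} Let a dot denote differentiation in any direction $\dot\theta$ of norm at most $\sqrt N$, so that $L^{-1}\sum_rt_r^2\le1$. The events used below do not depend on $\dot\theta$. Differentiating \eqref{eq:system},
\[
\dot z_l=\mathcal B'(z_\star)[\dot z_\star]+\frac1L\sum_r\dot R_r(z_r)\,\sE_{l,r},
\]
with $\dot R_r$ taken in the direction $(\dot\theta,\dot z_r)$. The Gr\"onwall argument, with \eqref{eq:La}--\eqref{eq:Lc}, gives $\max_l|\dot z_l|\prec1$. This is the first claim. It follows that $|\dot R_r(z_r)|\prec1+t_r$, and so $[\dot z]\prec1$ by the Cauchy--Schwarz inequality. Finally,
\[
(\dot z-\mathcal L\dot z-\dot\mu)_l=\big(\mathcal B'(z_\star)-\mathcal B'(Z_\star)\big)[\dot z_\star]+\frac1L\sum_r\big(\dot R_r(z_r)-\dot R_r(Z_r)\big)\sE_{l,r}+\sum_r\mathcal D_r[\dot z_r]\,\sE_{l,r}.
\]
These three terms are $\prec\eps$, by (S2), \eqref{eq:Ld} and Lemma~\ref{lem:MC} respectively. Now apply \eqref{eq:stable} to $\dot z-\dot\zeta$.
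\end{proof}

\paragraph{Truncation.} The network need not have finite moments, so we introduce the Lipschitz cut-off $\chi:=1\wedge(C_1+1-\bar o)_+$. Define
\[
\varrho:=\chi\cdot(\bh-\mathbf Z-\bz),\qquad\mathcal K:=\sup_{y\in\R^D,\,|y|=1}|\nabla(y^\top\varrho)| .
\]
The last norm is the Frobenius norm over the $q$ columns and all the weights.

On the support of $\chi$, Lemma~\ref{lem:apriori} applies, and $o_l$, $|\theta^{lm}|$ and $U_l$ are at most $C\sqrt N$. The Gr\"onwall argument then bounds $z$, $\zeta$ and their derivatives by $N^C$. Each column of $\varrho$ carries a factor $L^{-1/2}$ and $q\le CL$, so Proposition~\ref{prop:lin} yields
\begin{equation}\label{eq:rem}
|\varrho|\prec\eps^2,\qquad\mathcal K\prec\frac\eps{\sqrt N},\qquad\|\nabla(\chi\bh)\|\prec\frac1{\sqrt N},\qquad\text{and all three are a.s.\ at most }N^C .
\end{equation}
The random variables below have fourth moments at most $N^C$. The complement of an overwhelming event therefore contributes less than any fixed power of $1/N$ to their second moments.

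\section{Reduction to a Gaussian Matrix}\label{sec:model}
Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $D':=\dim V^\perp\ge D-d$. On the overwhelming event $\{\chi=1\}$, the matrix $\bh$ is the orthogonal sum of
\[
Y:=\mathbf Z+(I-\Pi)(\bz+\varrho)\qquad\text{and}\qquad X:=\Pi(\bz+\varrho).
\]

\begin{lemma}[The component in $V$]\label{lem:signal}
The matrix $\mathsf m:=\E Y$ has rank at most $d$. Moreover $|\mathsf m-\mathbf Z|\le\lN^C\eps^2$ and $\Var Y\le C/N$.
\end{lemma}
\begin{proof}
The first two claims follow from $\dim V\le d$, $\E\zeta=0$ and \eqref{eq:rem}. For a unit vector $y$, \eqref{eq:stable} and duality give $\langle y,\zeta_l^c\rangle=\sum_{l'}\langle w_{l'},\mu_{l'}\rangle$, with deterministic $w_{l'}$ satisfying $\sum|w_{l'}|\le C$. By independence and \eqref{eq:neuron}, this has variance at most $C/N$. By (T1), $\Var(y^\top\varrho)\le\E\mathcal K^2\le1/N$. Now sum over an orthonormal basis of $V$.
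\end{proof}

If $D'=0$, there is no other component. Suppose then that $D'\ge1$, so that $D\le CD'$, and identify $V^\perp$ with $\R^{D'}$. Split the weights into their components $\omega$ in $V$ and their components $\Theta\in\R^{D'\times2N}$ in $V^\perp$. These are independent. Write $\E_\Theta$ for the expectation given $\omega$.

Since $\Pi W=0$ and $\Pi Z_l=0$, (S2) and \eqref{eq:fbar} give $\Pi\mathcal B'(Z_\star)[v]=\Pi v\,\beta(Z_\star)$ and $\Pi\bar f'(Z_r)[v]=\Pi v\,J(Z_r)$. Also,
\begin{equation}\label{eq:Pimu}
\Pi\mu_l=\frac1N\sum_{r,m}\Pi\theta^{rm}\,\hat F^{rm}\,\sE_{l,r},\qquad\hat F^{rm}:=F\big((\theta^{rm})^\top Z_r,Z_r^\top Z_r\big),
\end{equation}
and $\hat F^{rm}$ depends only on $\omega$. Each row of $\sqrt N\,\Pi\zeta$ therefore solves \eqref{eq:row}, with $\gamma_r$ the corresponding row of $M^{-1/2}\sum_m\Pi\theta^{rm}\hat F^{rm}$. Hence, for some matrix $\mathsf C(\omega)\in\R^{2N\times q}$,
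\begin{equation}\label{eq:cov}
\Pi\bz=\Theta\,\mathsf C(\omega),\qquad\E\big[(\Pi\bz)^\top\Pi\bz\big]=\frac{D'}N\,\bS^2 .
\end{equation}

\begin{proposition}[Gaussian model]\label{prop:model}
There is a constant $C_2$ with the following property. Let $\sP\in\R^{q\times q'}$ be deterministic with orthonormal columns, and set $\Lambda:=\lN^{C_2}q'D/N$. Then there are deterministic positive semidefinite matrices $\sa,\sbb\in\R^{q'\times q'}$ and, on an extension of the probability space, a standard Gaussian matrix $\xi\in\R^{D'\times q'}$, such that
\[
\E\,\dP\big(\sqrt N\,X\sP,\ \xi\sa\oplus\sqrt{D'}\,\sbb\big)^2\le\Lambda,\qquad\quad\dP(\sa,\bS\sP)^2+|\sbb|^2\le\frac\Lambda{q'\wedge D'} .
\]
\end{proposition}
\begin{proof}
Within this proof we write $X,\mathsf C,\varrho$ for $X\sP,\mathsf C\sP,\Pi\varrho\sP$. Thus $X=\Theta\mathsf C+\varrho$, and the bounds \eqref{eq:rem} on $\varrho$ and $\mathcal K$ persist. Let $\kappa:=\lN^C\eps/\sqrt N$, with $C$ large. By \eqref{eq:rem}, $\E|\varrho|^2\le D'\kappa^2$.

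\emph{Step 1: Projection.} Fix $\omega$, and regard the columns of $X$ as elements of the Hilbert space $\mathcal H$ of square-integrable $\R^{D'}$-valued functions of $\Theta$. Let $X^1$ be their orthogonal projection onto the subspace $\{\Theta w:w\in\R^{2N}\}$, and let $X^2:=X-X^1$. Explicitly,
\[
X^1=\Theta(\mathsf C+\mathsf C'),\qquad X^2=\varrho-\Theta\mathsf C',\qquad\mathsf C':=\frac1{D'}\,\E_\Theta[\Theta^\top\varrho].
\]
By Gaussian integration by parts, $\mathsf C'$ is the average over the rows $a\le D'$ of the expected gradient of row $a$ of $\varrho$ in row $a$ of $\Theta$. Hence $|\mathsf C'|\le\E_\Theta\mathcal K$, and
\begin{equation}\label{eq:K2}
|\nabla_\Theta(y^\top X^2)|\le\tilde{\mathcal K}\,|y|\quad\text{for all }y\in\R^{D'},\qquad\tilde{\mathcal K}:=\mathcal K+\E_\Theta\mathcal K .
\end{equation}
By \eqref{eq:rem} and Markov's inequality, $\tilde{\mathcal K}\le\kappa$ on an overwhelming event, and $\tilde{\mathcal K}\le N^C$ almost surely. Set
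\[
\sA:=\E_\Theta[(X^1)^\top X^1],\qquad\sB:=\E_\Theta[(X^2)^\top X^2].
\]
By orthogonality,
\begin{equation}\label{eq:orth}
\E_\Theta[X^\top X]=\sA+\sB,\qquad\E|\Theta\mathsf C'|^2+\E\tr\sB=\E|\varrho|^2\le D'\kappa^2 .
\end{equation}
Given $\omega$, the rows of $X^1$ are i.i.d.\ $\mathcal N(0,\sA/D')$. So $X^1=\xi\sA^{1/2}/\sqrt{D'}$, for a standard Gaussian matrix $\xi$ independent of $\omega$.

\emph{Step 2: Freezing $X^2$.} We claim that
\begin{equation}\label{eq:freeze}
\E\,\dP\big(X,\,X^1\oplus\sB^{1/2}\big)^2\le C\lN^4q'\kappa^2 .
\end{equation}
The squared distance is at most $|X^2|^2+\tr\sB$. Hence \eqref{eq:orth} proves the claim when $D'\le q'\lN^4$.

Otherwise, (T2) shows that the event $\{(X^1)^\top X^1\succeq\sA/4\}$ is overwhelming. Let $\tau:=N^{-2}\le\kappa^2$, and define
\[
G:=\sA+\sB+\tau I,\qquad\Delta:=X^\top X-(X^1)^\top X^1-\sB .
\]
Append $\sqrt\tau I$ to both matrices in \eqref{eq:freeze}, and apply Lemma~\ref{lem:bures}. On the above event, this gives
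\[
\dP\big(X,\,X^1\oplus\sB^{1/2}\big)\le2\sqrt{q'\tau}+4\|\Delta\|_G .
\]
Index the columns by an eigenbasis of $G$, which depends only on $\omega$. Its eigenvalues satisfy $\lambda_j\ge\sA_{jj}$ and $\lambda_j=\E_\Theta|X_j|^2+\tau$. By \eqref{eq:orth}, $\E_\Theta\Delta=0$. Moreover,
\[
\nabla_\Theta\Delta_{jk}=(\nabla_\Theta X^1_j)^*X^2_k+(\nabla_\Theta X^2_j)^*X_k+(\text{the same with $j$ and $k$ exchanged}).
\]
The first term has squared norm $\sA_{jj}|X_k^2|^2/D'$. By \eqref{eq:K2}, the squared norms of the second term sum over $j$ to at most $\tilde{\mathcal K}^2|X_k|^2$. The Poincar\'e inequality and \eqref{eq:tangent} therefore give
\[
\E_\Theta\|\Delta\|_G^2\le C\sum_{j,k}\frac{\sA_{jj}\sB_{kk}}{D'\lambda_j}+C\sum_k\frac{\E_\Theta[\tilde{\mathcal K}^2|X_k|^2]}{\lambda_k}
\le\frac{Cq'\tr\sB}{D'}+Cq'\kappa^2+\frac{N^C}\tau\,\E_\Theta\big[|X|^2\mathbf 1_{\tilde{\mathcal K}>\kappa}\big].
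\]
The last term has negligible expectation, and \eqref{eq:freeze} follows from \eqref{eq:orth}.

\emph{Step 3: Freezing $\omega$.} We claim that
\begin{equation}\label{eq:freeze2}
\Var\sA^{1/2}+\Var\sB^{1/2}\le Cq'\kappa^2 .
\end{equation}
Let $\mathcal K'(\omega)$ be the supremum of $|\nabla_\omega\E_\Theta[y^\top X]|$ over unit vectors $y\in\mathcal H$. By the Cauchy--Schwarz inequality, $\varrho$ contributes at most $(\E_\Theta\mathcal K^2)^{1/2}$ to it.

For the linear part, \eqref{eq:Pimu} shows that $\E_\Theta[y^\top\Pi\zeta]$ solves the system \eqref{eq:row} with the forcing
\[
\frac1N\sum_{r,m}w^{rm}\hat F^{rm}\,\sE_{l,r},\qquad w^{rm}:=\E_\Theta[y^\top\Pi\theta^{rm}].
\]
The vector $w\in\R^{2N}$ does not depend on $\omega$. It satisfies $|w|\le\sqrt{D'}$, because $|w|^2=\E_\Theta\langle y,\Theta w\rangle\le\sqrt{D'}|w|$. By the Gr\"onwall argument and the Cauchy--Schwarz inequality, each entry of the solution has an $\omega$-gradient of norm at most $CN^{-1}\sqrt{D'}\max_{r,m}\|\partial_u\hat F^{rm}\|$. Altogether, $\E\mathcal K'^2\le\kappa^2$.

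Now let $T$ be $X^1$ or $X^2$. It is the image of $X$ under an orthogonal projection of $\mathcal H$ that does not depend on $\omega$. Hence $\sum_j|(\nabla_\omega T_j)^*y|^2\le\mathcal K'^2\|y\|_{\mathcal H}^2$ for all $y\in\mathcal H$. For $t>0$, let $\Phi:=(\E_\Theta[T^\top T]+tI)^{1/2}$, which is locally Lipschitz in $\omega$. At a given $\omega$, use an eigenbasis of $\Phi$, with eigenvalues $\sigma_j\ge\|T_j\|_{\mathcal H}$. Differentiating $\Phi^2$ gives
\[
\nabla_\omega\Phi_{jk}=\frac{(\nabla_\omega T_j)^*T_k+(\nabla_\omega T_k)^*T_j}{\sigma_j+\sigma_k},\qquad\text{so that}\qquad
\sum_{j,k}|\nabla_\omega\Phi_{jk}|^2\le4\sum_k\frac{\mathcal K'^2\|T_k\|_{\mathcal H}^2}{\sigma_k^2}\le4q'\mathcal K'^2 .
\]
This is a differential variant of the Araki--Yamagami inequality \cite{AY}. The Poincar\'e inequality and $t\to0$ give \eqref{eq:freeze2}.

\emph{Step 4: Conclusion.} Set $\sa:=\sqrt{N/D'}\,\E\sA^{1/2}$ and $\sbb:=\sqrt{N/D'}\,\E\sB^{1/2}$. Since $\xi$ is independent of $\omega$, \eqref{eq:freeze} and \eqref{eq:freeze2} bound the expectation in the statement by $C\lN^4q'N\kappa^2$. This is at most $\Lambda$ for $C_2$ large.

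By \eqref{eq:dP-L2}, \eqref{eq:cov} and \eqref{eq:orth},
\[
\dP\big(\E\sA^{1/2},(\E\sA)^{1/2}\big)^2\le\Var\sA^{1/2},\qquad
\dP\big((\E\sA)^{1/2},\sqrt{D'/N}\,\bS\sP\big)^2+|\E\sB^{1/2}|^2\le D'\kappa^2 .
\]
Thus $\dP(\sa,\bS\sP)^2+|\sbb|^2\le CN\kappa^2(q'+D')/D'\le Cq'N\kappa^2/(q'\wedge D')$.
\end{proof}

\section{The Spiral}\label{sec:spiral}
\subsection{Its Spectrum}
\begin{lemma}[Weyl law]\label{lem:weyl}
We always have $s_j(\bS)\le C/j$. Along the sequence of Theorem~\ref{thm:sharp}, $j\,s_j(\bS)\to\mathfrak s/\pi$ whenever $j\to\infty$ and $j/L\to0$.
\end{lemma}
\begin{proof}
The $L\times L$ summation matrix $\mathsf V_L:=(L^{-1}\mathbf 1_{r\le l})_{l,r}$ has the classical singular values
\begin{equation}\label{eq:volterra}
s_j(\mathsf V_L)=\Big(2L\sin\frac{(2j-1)\pi}{4L+2}\Big)^{-1}.
\end{equation}
They are at most $2/j$, and asymptotic to $1/(\pi j)$ for $1\ll j\ll L$.

\emph{Step 1: The response is negligible.} Take $\gamma_r=g_r\bar\Sigma_r^{1/2}$ in \eqref{eq:row}. Then $\bS$ has the same non-zero singular values as the linear map $\sT:g\mapsto\mathbf v$. Let $\sT_{\mathrm{all}}$ be the corresponding map with all channels retained. It is bounded, by the Gr\"onwall argument. By \eqref{eq:row}, up to a bounded term of rank at most $p$, it equals
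\[
\mathsf V\,\mathsf J\,\sT_{\mathrm{all}}+\mathsf V\operatorname{diag}(\bar\Sigma_r^{1/2}),
\]
where $\|\mathsf J\|\le C$ and $\mathsf V$ acts in each channel as $\mathsf V_L$ or $\mathsf V_L^\top$, with a zero row added and the rows reordered. By (T4), $s_j(\sT_{\mathrm{all}})\le C/j$, and then $s_j(\mathsf V\mathsf J\sT_{\mathrm{all}})\le C/j^2$.

Hence $\sT=\sT_0+\sT_1$, where $s_j(\sT_1)\le C/j^2$ and $\sT_0$ has the same non-zero singular values as
\[
\sT_2:=(\mathsf V_L\otimes I)\operatorname{diag}\big((\bar\Sigma_r^{\mathcal O})^{1/2}\big).
\]
Here $\bar\Sigma_r^{\mathcal O}$ is the observed block of $\bar\Sigma_r$. By Lemma~\ref{lem:apriori}, $\Sigma_t$ is continuous in $t$ and $\max_r\|\bar\Sigma_r^{\mathcal O}-\Sigma_{r/L}\|\to0$.

\emph{Step 2: Counting.} Let $\mathcal N(x;\sT):=\#\{j:s_j(\sT)>x\}$, and let $x\to0$ with $Lx\to\infty$. Fix $\delta\in(0,\frac14)$. Cut the layers into $b$ consecutive blocks of lengths $L_i\sim L/b$. For a fixed large $b$, eventually $(\bar\Sigma_r^{\mathcal O})^{1/2}$ is within $\delta^2$ of $\Sigma_{i/b}^{1/2}$ on block $i$. Then $\sT_2$ is the sum of
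\[
\sT_3:=\operatorname{diag}\Big(\frac{L_i}L\,\mathsf V_{L_i}\otimes\Sigma_{i/b}^{1/2}\Big)_{i\le b},
\]
a matrix of rank at most $bp$, and a matrix with $s_j\le C\delta^2/j$. By \eqref{eq:volterra} and these bounds,
\[
x\,\mathcal N(x;\sT_3)\to\frac1{\pi b}\sum_{i\le b}\tr\Sigma_{i/b}^{1/2},\qquad x\,\mathcal N(\delta x;\sT_1)+x\,\mathcal N(\delta x;\sT_2-\sT_3)\le C\delta+o(1).
\]
By (T4), $\mathcal N(x+x';\sT'+\sT'')\le\mathcal N(x;\sT')+\mathcal N(x';\sT'')$ for any matrices $\sT',\sT''$. Using this in both directions, and then letting $\delta\to0$, gives $x\,\mathcal N(x;\sT)\to\mathfrak s/\pi$. Finally, take $x=t/j$ with $t>0$ fixed on either side of $\mathfrak s/\pi$.
\end{proof}

\subsection{Aligning Two Gaussian Matrices}
\begin{lemma}\label{lem:gauss}
Let $\xi,\xi'\in\R^{D'\times q'}$ be independent standard Gaussian matrices, and let $j_0:=q'\wedge D'$. Let $\sa,\sbb\in\R^{q'\times q'}$ be positive semidefinite, and suppose that numbers $0\le t_j\le C/j$ satisfy
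\[
\sum_{j\le q'}(s_j(\sa)-t_j)^2+|\sbb|^2\le\frac\Lambda{j_0} .
\]
\begin{enumerate}
\item We have $\E\,\dP(\xi\sa,\sqrt{D'}\sa)^2\le C(1+\log j_0+\Lambda)$.
\item Suppose that $\Lambda\le1$, that $j_0\to\infty$, and that $jt_j\to\mathfrak s/\pi$ whenever $j\to\infty$ and $j/q'\to0$. Then
\[
\frac1{\log j_0}\,\dP\big(\xi\sa\oplus\sqrt{D'}\sbb,\ \xi'\sa\oplus\sqrt{D'}\sbb\big)^2\to\frac{\mathfrak s^2}{2\pi}\quad\text{in probability.}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\sa=\operatorname{diag}(s_j)$. For $j_1\le j_0$, setting the columns beyond $j_1$ to zero moves $\xi\sa$, or $\sqrt{D'}\sa$, in mean square by
\begin{equation}\label{eq:tail}
D'\sum_{j>j_1}s_j^2\le C(1+\Lambda)\,\frac{D'}{j_1}\,\mathbf 1_{j_1<q'} .
\end{equation}
A hat denotes restriction to the first $j_1$ columns, or to the leading block in the case of $\sa$. Sums below are over $j,k\le j_1$, and $G:=D'\hat\sa^2$. The function $w(s,t):=st/\sqrt{s^2+t^2}$ is non-decreasing and $1$-Lipschitz in each argument. Hence
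\begin{equation}\label{eq:w}
w(t_j,t_k)\le\frac C{j\vee k},\qquad\sum_{j,k}\big(w(s_j,s_k)-w(t_j,t_k)\big)^2\le4\Lambda .
\end{equation}

\emph{Part 1.} Take $j_1=j_0$. By Lemma~\ref{lem:bures},
\[
\E\,\dP(\hat\xi\hat\sa,\sqrt{D'}\hat\sa)^2\le4\,\E\big\|\hat\sa(\hat\xi^\top\hat\xi-D'I)\hat\sa\big\|_G^2\le4\sum_{j,k}w(s_j,s_k)^2 .
\]
The claim follows from \eqref{eq:tail} and \eqref{eq:w}.

\emph{Part 2: Reduction to a quadratic form.} Take $j_1:=q'\wedge\lfloor D'/\sqrt{\log D'}\rfloor$. Then $\log j_1\sim\log j_0$, and \eqref{eq:tail} is $o(\log j_0)$. Since $j_1/D'\to0$, (T2) shows that the Gram matrices of $\hat\xi\hat\sa$ and $\hat\xi'\hat\sa$ lie between $(1-o_\PP(1))G$ and $(1+o_\PP(1))G$. Their difference is
\[
\Delta=\sqrt{D'}\,\hat\sa\,\Xi\,\hat\sa,\qquad\Xi:=\big(\hat\xi^\top\hat\xi-\hat\xi'^\top\hat\xi'\big)/\sqrt{D'} .
\]
Let $\mathrm{dist}$ denote the distance in the statement. Removing the common block $\sqrt{D'}\sbb$ can only increase it, so Lemma~\ref{lem:bures} gives
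\[
\mathrm{dist}\le(1+o_\PP(1))\|\Delta\|_G+o_\PP(\sqrt{\log j_0}).
\]
Discarding columns can only decrease it. Apply the lower bound of Lemma~\ref{lem:bures}, and test \eqref{eq:tangent} with $\Psi_{jk}:=\Delta_{jk}/(D's_j^2+D's_k^2)$, which is optimal for $G$. This gives
\[
(1+o_\PP(1))\,\mathrm{dist}^2\ge\|\Delta\|^2_{G+D'\hat\sbb^\top\hat\sbb}\ge\|\Delta\|_G^2-D'|\hat\sbb\Psi|^2 .
\]
We have $\E\Xi_{jk}^2=2(1+\delta_{jk})$, and so $\E\Psi_{jk}^2\le1/D'$. Flipping the sign of one column in both $\xi$ and $\xi'$ shows that $\E\Psi^2$ is diagonal. Therefore $D'\,\E|\hat\sbb\Psi|^2\le j_1|\sbb|^2\le1$, and it remains to evaluate $\|\Delta\|_G$.

\emph{Part 2: The quadratic form.} We have $\|\Delta\|_G^2=\frac12\sum w(s_j,s_k)^2\,\Xi_{jk}^2$. By \eqref{eq:w}, replacing $s$ by $t$ changes its square root by $\mathcal O_\PP(1)$. The entries of $\Xi$ have bounded fourth moments, and are independent when they share no index. So the resulting form has variance at most
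\[
C\sum_j\Big(\sum_kw(t_j,t_k)^2\Big)^2\le C\sum_jj^{-2}\le C .
\]
Its mean is $\sum w(t_j,t_k)^2+\mathcal O(1)$.

Given $\delta>0$, there is $k_0$ such that eventually $|jt_j-\mathfrak s/\pi|\le\delta$ for $k_0\le j\le q'/k_0$. By \eqref{eq:w}, pairs with an index outside this range contribute $\mathcal O(1+\log k_0)$. Finally,
\[
w\Big(\frac tj,\frac tk\Big)^2=\frac{t^2}{j^2+k^2},\qquad\sum_{j,k\le j_1}\frac1{j^2+k^2}=\frac\pi2\log j_1+\mathcal O(1).
\]
By the monotonicity of $w$, the mean is $(\mathfrak s^2/2\pi+o(1))\log j_0$.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:main}
For each choice of $\sP$, we apply Lemma~\ref{lem:gauss} with $t_j:=s_j(\bS\sP)$. Its standing hypotheses follow from Proposition~\ref{prop:model}, \eqref{eq:dP-rules} and Lemma~\ref{lem:weyl}.

\subsection{Proof of Theorem~\ref{thm:shape}}
Take $\sP=I$, so that $\Lambda\le C\lN^{C_2}D/M\le\lN^C$. Set
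\[
\bar\bh:=\mathsf m\oplus\sqrt{D'/N}\,(\sa\oplus\sbb),
\]
with the second block absent if $D'=0$. Let $\Upsilon:=\dP(\chi\bh,\bar\bh)$. By Lemma~\ref{lem:signal}, Proposition~\ref{prop:model} and part~1 of Lemma~\ref{lem:gauss}, $\E\Upsilon\le\lN^C/\sqrt N$.

We have $|\nabla\Upsilon|\le\|\nabla(\chi\bh)\|$. Take $s=2\lN$. Since $N^{Cs}e^{-c\lN^3}$ is negligible, \eqref{eq:rem} gives $\|\nabla\Upsilon\|_{L^s}\le\lN^C/\sqrt N$. By (T1) and Markov's inequality, $\Upsilon\le\lN^C/\sqrt N$ with probability at least $1-N^{-2}$. As $\{\chi=1\}$ is overwhelming, this is the first claim.

We have $|\bS|\le C$ and $|\sqrt{D'}-\sqrt D|\le\sqrt d$. Hence Lemma~\ref{lem:signal} and Proposition~\ref{prop:model} also give
\[
\dP(\bar\bh,\mathbf Z\oplus\eps\bS)\le\lN^C\Big(\eps^2+\eps\sqrt{\frac{D+q}N}\Big)+\frac C{\sqrt N}.
\]
Since $q\eps^2\le C$, on the same event
\begin{equation}\label{eq:Zspiral}
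\dP(\bh,\mathbf Z\oplus\eps\bS)\le\lN^C\big(N^{-1/2}+\eps^2\big).
\end{equation}
The second claim follows from $|\mathbf Z-\mathbf H|\le C/L$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Both $D$ and $N/D\ge L/c_0$ eventually exceed every power of $\lN$, so \eqref{eq:shape} holds. Apply Lemma~\ref{lem:signal} and Proposition~\ref{prop:model} independently to the two runs. If $\sP$ is such that $\Lambda\le1$, this gives
\begin{equation}\label{eq:two}
\sqrt N\,\dP(\bh\sP,\bh'\sP)=\dP\big(\sqrt N\mathsf m\sP\oplus\xi\sa\oplus\sqrt{D'}\sbb,\ \sqrt N\mathsf m\sP\oplus\xi'\sa\oplus\sqrt{D'}\sbb\big)+\mathcal O_\PP(1).
\end{equation}

\emph{Part 1.} Let $q_1:=q\wedge\lfloor N/(D\lN^{C_2})\rfloor$. Let the range of $\sP$ be the intersection of $\ker\mathsf m$ with the span of the top $q_1$ eigenvectors of $\bS$. Then $\mathsf m\sP=0$, $q_1-d\le q'\le q_1$ and $\Lambda\le1$. Since $cL\lN^{-C_2}\le q_1\le CL$, we have $\log(q'\wedge D')\sim\log(L\wedge D)$.

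By interlacing, $s_{j+d}(\bS)\le t_j\le s_j(\bS)$ for $j\le q_1-d$. Lemma~\ref{lem:weyl} therefore verifies the hypothesis of part~2 of Lemma~\ref{lem:gauss}, and \eqref{eq:two} yields
\[
\frac N{\log(L\wedge D)}\,\dP(\bh\sP,\bh'\sP)^2\to\frac{\mathfrak s^2}{2\pi}\quad\text{in probability.}
\]
We conclude with $\dP(\bh,\bh')\ge\dP(\bh\sP,\bh'\sP)$.

\emph{Part 2.} If $D\lN^{C_0}\le M$, then $\sP=I$ satisfies $\Lambda\le1$. Removing the common block $\sqrt N\mathsf m$ can only increase the right-hand side of \eqref{eq:two}. Lemmas~\ref{lem:weyl} and~\ref{lem:gauss} then give the matching upper bound.

\emph{Part 3.} By Lemma~\ref{lem:weyl}, there is a fixed $j>d$ such that eventually $s_j(\bS)\ge\mathfrak s/(2\pi j)$. The right-hand side of \eqref{eq:Zspiral} is $o(\eps)$. Hence, with probability tending to one,
\[
s_{d+1}(\bh)\ge\eps\,s_{d+1}(\bS)-o(\eps)\ge c\,\eps .
\]
Both $\mathbf H$ and $(I-\Pi)\bh$ have rank at most $d$, so $\dP(\bh,\mathbf H)$ and $|\Pi\bh|$ are at least $c\eps$.

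The law of $\bh'$ is invariant under orthogonal maps of $V^\perp$. Averaging over these gives $\langle\Pi\bh,\Pi\bh'\rangle=\mathcal O_\PP(D^{-1/2})\,|\Pi\bh|\,|\Pi\bh'|$. Therefore $|\bh-\bh'|\ge(1-o_\PP(1))|\Pi\bh|$.\qed

\subsection{Proof of Corollary~\ref{cor:joint}}
By Lemma~\ref{lem:bures}, $\E\,\dP(W,\Gamma_0^{1/2})^2\le4\,\E\|W^\top W-\Gamma_0\|_{\Gamma_0}^2\le C/D$. In particular, $|W|$ is bounded by a constant with probability tending to one. By (S2) and \eqref{eq:fbar}, the Gram matrix of $\mathbf H$ and the matrix $\bS$ depend on $W$ only through $W^\top W$. We may therefore place $W$ and $\Gamma_0^{1/2}$ in a common space, optimally aligned.

By Lemma~\ref{lem:apriori}, $\mathbf H$, $Z_r$, $J(Z_r)$ and $\beta(Z_\star)$ are Lipschitz in $W$. In \eqref{eq:row}, take $\gamma_r=g_r\hat F_r$, with independent standard Gaussian $g_r\in\R^{1\times2}$, using the same $g_r$ and $\theta$ for both embeddings. Then $\gamma_r$ is Lipschitz in $W$ in $L^2$. Doob's maximal inequality for the forcing and the Gr\"onwall argument show that $\mathbf v$ is too. By \eqref{eq:dP-L2},
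\[
\dP(\mathbf H\oplus\eps\bS,\ \mathbf H_0\oplus\eps\bS_0)\le C\,\dP(W,\Gamma_0^{1/2})=\mathcal O_\PP(D^{-1/2}).
\]
Now apply Theorem~\ref{thm:shape} conditionally on $W$, and use $\lN^CN^{-1/2}\le D^{-1/2}+\lN^{2C}D/N$.\qed

\section{Conclusion \& Future Research}
The factor $\sqrt D$ that separates the fluctuations of hidden states from those of outputs is accounted for by a random orientation and a deterministic spiral. After alignment, two runs differ by $(LM)^{-1/2}$ up to logarithmic factors. When $M/D$ is at least polylogarithmic, they differ by asymptotically $\mathfrak s\sqrt{\log(L\wedge D)/(2\pi LM)}$.

One gap remains. For $M\lN^{-C_0}<D\le c_0M$, which includes $D\asymp M$, we have proved the lower bound with the exact constant, but the upper bound only up to a power of $\log(LM)$. We expect part~2 of Theorem~\ref{thm:sharp} to hold there as well. Our proofs also use Gaussian residual weights, keep $K$, $n$ and $d_{\mathrm{out}}$ fixed, and control the root mean square over the layers rather than the maximum. For a whole input distribution, $\Sigma_t$ becomes a kernel operator and $\tr\Sigma_t^{1/2}$ may be infinite, which suggests that the rate would then depend on the smoothness of the activations.

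\section*{AI Usage Disclosure}
This paper, including its proofs, was produced by an AI system and has not been checked by a human referee.

\appendix
\section{Standard Tools}\label{app:tools}
\begin{itemize}
\item[(T1)] A locally Lipschitz function $f$ of a standard Gaussian vector satisfies the Poincar\'e inequality $\Var f\le\E|\nabla f|^2$, and $\|f-\E f\|_{L^s}\le C\sqrt s\,\|\nabla f\|_{L^s}$ for $s\ge2$. If $f$ is $1$-Lipschitz, then $\PP(f>\E f+t)\le e^{-t^2/2}$ \cite{Pisier}.
\item[(T2)] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\item[(T3)] A sum of $a$ independent centred variables with sub-exponential norm at most $1$ is at most $C(\sqrt{ax}+x)$ in absolute value, with probability at least $1-2e^{-x}$ \cite{Vershynin}.
\item[(T4)] We have $s_{j+k-1}(X+Y)\le s_j(X)+s_k(Y)$, $s_{j+k-1}(XY)\le s_j(X)s_k(Y)$, and $\sum_j(s_j(X)-s_j(Y))^2\le|X-Y|^2$ \cite{Bhatia}.
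\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:bures}]
Take any representatives $X,Y$ of a common size, and let $\bar X=(X+Y)/2$. Then $\Delta=(Y-X)^\top\bar X+\bar X^\top(Y-X)$ and $\bar X^\top\bar X\preceq G_{1/2}$. For symmetric $\Psi$,
\[
\tr(\Psi\Delta)=2\langle Y-X,\bar X\Psi\rangle\le|Y-X|^2+\tr(\Psi G_{1/2}\Psi),
\]
which is the lower bound.

For the upper bound, we may assume that $G_t$ is invertible, by appending $\sqrt\tau I$ to both matrices and letting $\tau\to0$. Let $\Psi_t$ solve $\Psi_tG_t+G_t\Psi_t=\Delta$, and let $\partial_tX_t=X_t\Psi_t$ with $X_0=X$. Then $X_t^\top X_t$ and $G_t$ solve the same linear differential equation, so they coincide. Moreover $|\partial_tX_t|^2=\tr(\Psi_tG_t\Psi_t)=\|\Delta\|_{G_t}^2$, and integrating in $t$ gives the second inequality. The third follows from $G_t\succeq(1-t)G_0$.
\end{proof}

\end{document}
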